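# Sparse Neural Additive Models at Zero Training Loss: Correct Effects without Consistent Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse neural additive model (SNAM) explains its predictions through one learned effect per feature, and its existing theory deduces the correctness of these effects from the consistency of the predictor. We ask what the effects are worth when the model fits noisy training data exactly. We study the random feature SNAM with $n$ samples, $p$ independent features, and a Group LASSO penalty tending to zero.

For $\log^3 n\le p\le n/\log n$, the predictor is inconsistent for every truth in our smoothness class. Nevertheless all effects are recovered uniformly, and this remains true up to any polynomial $p$. The worst-case squared error of an effect has order $1/p$ up to $p=n^{4/5}$, then $p^{3/2}/n^2$ up to $p=n$, and then $\sqrt{\log(2+p/n)/n}$. Upper and lower bounds match up to constants outside a polylogarithmic window. At $p=\lfloor n^{4/5}\rfloor$, each effect is estimated at the minimax rate $n^{-4/5}$. Group sparsity is essential when $p\gg n$: with weight decay in its place, all learned effects collapse to zero.

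## 1 Introduction

Additive models are used where a fitted function has to be inspected as well as evaluated. The neural additive model (NAM) of Agarwal et al. (2021) assigns a sub-network to each feature, and the graph of that sub-network is reported as the feature's *effect*. Xu, Bu, Chaudhari and Barnett (2022) introduced SNAM by penalizing each sub-network as one group of a Group LASSO. For its random feature (RF) version they study the estimation error, support recovery, consistency and effect identifiability.

Their statistical analysis assumes a feature matrix of full column rank, so there are at most $n$ trained weights. It also reaches identifiability by way of consistency. Neural models, however, are often large enough to interpolate their data, and interpolating noise can ruin prediction. Does it also ruin the effects? How does the answer depend on the number of features? Can the relevant features still be selected?

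The answer rests on the way the noise is shared. When $p$ is well below $n$, the error caused by fitting the noise is spread over the sub-networks. A prediction adds up all the shares, whereas an effect contains only one. Our contributions are as follows.

1. We determine the identification error of the interpolating SNAM (Theorems 4.3–4.5). It first decreases and then increases with $p$, and it is minimax optimal at the turning point.
2. We show that, beyond the turning point, the other sub-networks act on each effect as a Group LASSO penalty of known order (Theorem 4.4).
3. We show that all effects are identified in a regime where prediction is inconsistent (Theorems 5.1 and 5.2).
4. We show that thresholding the effects recovers the support, although the set of nonzero sub-networks need not (Corollary 4.6).

Throughout, the data follow
$$\mathbf y=\beta_0\mathbf 1+\sum_{j=1}^p f_j(\mathbf X_j)+\boldsymbol\epsilon, \tag{1}$$
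where $\mathbf X_j\in[0,1]^n$ is the $j$-th column of the input matrix.

## 2 Interpolation in a Nutshell

The theory of minimum norm interpolation is mostly about prediction. Linear interpolators can be consistent when many weak directions absorb the noise (Bartlett et al., 2020). Irrelevant covariates can then act as a regularizer (Kobak et al., 2020; Koehler et al., 2021). We borrow from this literature the idea of splitting the coordinates and treating one part as the absorber of noise; see Adamczak et al. (2026) for a recent use with $\ell_q$ norms. With isotropic Gaussian covariates, the minimum $\ell_1$ norm interpolator has error of order $1/\log(p/n)$ (Wang et al., 2022).

In fixed dimension, Sobolev-type interpolators are inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022; Karhadkar et al., 2026). Mallinar et al. (2022) call overfitting *tempered* when the excess risk stays at a positive finite level.

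The closest result on the Group LASSO norm is Theorem 3.3 of Chinot, Löffler and van de Geer (2022). For isotropic Gaussian covariates and arbitrary noise, it bounds the error of the whole coefficient vector by a multiple of the noise level. This gives no vanishing bound for an individual group. For unpenalized M-estimation with $p<n$ proportional to $n$, single coordinates can be accurate while the whole vector is not (Lei et al., 2018). We know of no earlier rate for a non-parametric component of an interpolator. Table 1 gives a summary.

| Work | Interpolates | Non-parametric truth | Result for one component |
|---|---|---|---|
| Xu et al. (2022) | No | Yes | Convergence, given consistent prediction |
| Lei et al. (2018) | No | No | Asymptotic normality |
| Chinot et al. (2022) | Yes | No | Error at most of the order of the noise |
| This paper | Yes | Yes | Vanishing error, with matching lower bounds |

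*Table 1: Guarantees for individual components.*

## 3 Interpolating SNAM: Model and Optimization

### 3.1 Random Feature SNAM

We write $\|\cdot\|_2$ for Euclidean and operator norms, and $\|\cdot\|$ for the norm of $L^2[0,1]$. Each sub-network has one hidden ReLU layer of width $m$. Its hidden weights $(w_{jq},b_{jq})$ are drawn uniformly from $[-1,1]^2$, independently of each other and of the data, and are then frozen. The global bias is not penalized, so we may center every neuron:
$$h_j(x,\theta_j)=\frac1{\sqrt m}\sum_{q=1}^m\theta_{jq}\Big[(w_{jq}x+b_{jq})_+-\int_0^1(w_{jq}z+b_{jq})_+\,dz\Big].$$
Define $G_j\in\mathbb R^{n\times m}$ by $G_j\theta_j=h_j(\mathbf X_j,\theta_j)$. The RF SNAM minimizes
$$\frac12\Big\|\mathbf y-\beta\mathbf 1-\sum_jG_j\theta_j\Big\|_2^2+\lambda\sum_j\|\theta_j\|_2. \tag{2}$$

### 3.2 The Limit of Vanishing Penalty

The *interpolating SNAM* is any solution $(\hat\beta,\hat\theta)$ of
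$$\min\ \sum_j\|\theta_j\|_2\quad\text{subject to}\quad \beta\mathbf 1+\sum_jG_j\theta_j=\mathbf y. \tag{3}$$
Under our assumptions, (3) is feasible with high probability (Lemma A.2). The optimal value of (2) is then at most $\lambda$ times that of (3). Hence every limit point of solutions of (2) as $\lambda\downarrow0$ solves (3).

We write $\hat h_j=h_j(\cdot,\hat\theta_j)$. For centered $f_j$, the quantity $\|\hat h_j-f_j\|^2$ is the population version of the *identification error* of Xu et al. (2022). All our results hold simultaneously for all solutions of (3).

## 4 Non-Asymptotic Analysis of Interpolating SNAM

In this section we bound the identification error from both sides and derive support recovery. All proofs are in Appendix A.

### 4.1 Rates for Individual Effects

For $f$ in the Sobolev space $H^2[0,1]$, put $\|f\|_H^2=f'(0)^2+\|f''\|^2$. As in the identifiability theorem of Xu et al. (2022), we take the features to be independent.

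**Assumption 4.1 (Data).** The entries of the input matrix are independent and uniform on $[0,1]$, and $\boldsymbol\epsilon\sim\mathcal N(0,I_n)$ is independent of them. The effects satisfy $\int f_j=0$ and $\sum_j\|f_j\|_H\le B$ for a fixed $B>0$.

**Assumption 4.2 (Overparameterization).** For a fixed $a\ge1$, we have $\log^3n\le p\le n^a$ and $m\ge n$.

Both assumptions are in force from now on. Constants $c,C>0$ depend only on $(a,B)$ and may change between lines. We take $n$ sufficiently large in terms of $(a,B)$. *With high probability* (w.h.p.) means with probability at least $1-Cn^{-a-1}$. Set
$$k=\max\{1,n/p\},\qquad \lambda_n=k^{-3/2}\sqrt{\frac{\log(2+p/n)}{n}}.$$
Thus $\lambda_n\asymp p^{3/2}/n^2$ for $p\le n$, and $\lambda_n\asymp1/p$ at $p=n^{4/5}$.

**Theorem 4.3.** *Let $p\le n^{4/5}$. For each $j$ and $1\le t\le(a+1)\log n$, with probability at least $1-Ce^{-t}$,*
$$\|\hat h_j-f_j\|^2\le Ct^2/p.$$

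At $p=\lfloor n^{4/5}\rfloor$ this is the rate $n^{-4/5}$, which no estimator can improve in the minimax sense, even if all other effects are known (Stone, 1982). A problem with fewer features can be brought to this point by appending columns of pure noise.

With more features, the other sub-networks can fit a signal in $\mathbf X_j$ cheaply, as though it were noise. This shrinks $\hat h_j$, and the next result identifies the shrinkage.

**Theorem 4.4.** *Let $p\ge n^{4/5}$. For each $j$, w.h.p.,*
$$\|\hat h_j-f_j\|^2\le C\big(\lambda_n+p^{-1}\log^6n\big).$$
*If $p\ge n^{4/5}\log^3n$, the right side is $O(\lambda_n)$. In this case there is a number $\lambda_*$, determined by the other features and their hidden weights, such that w.h.p. $\lambda_*\asymp\lambda_n$ and*
$$\Psi(\hat\theta_j)\le\min_\theta\Psi(\theta)+o(\lambda_n),\qquad \Psi(\theta):=\tfrac12\|h_j(\cdot,\theta)-f_j\|^2+\lambda_*\|\theta\|_2. \tag{4}$$

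Neither $1/p$ nor $\lambda_n$ can be improved.

**Theorem 4.5.** *(i) If $p\le n/\log n$, then for every truth, w.h.p.,*
$$\frac1p\sum_j\|\hat h_j-f_j\|\ge \frac c{\sqrt p}.$$
*(ii) If $p\ge n^{4/5}\log^3n$, there is a truth, depending on $(n,p)$ and with only $f_1$ nonzero, for which $\|\hat h_1-f_1\|^2\ge c\lambda_n$ w.h.p.*

### 4.2 Exact Support Recovery

Let $S=\{j:f_j\ne0\}$. For a large enough $C$, let $\tau_n=C\log n/\sqrt p$ if $p\le n^{4/5}$, and $\tau_n=C(\lambda_n+p^{-1}\log^6n)^{1/2}$ otherwise.

**Corollary 4.6.** *With probability at least $1-C/n$, we have $\max_j\|\hat h_j-f_j\|\le\tau_n$, and the following hold.*

1. *If $\|f_j\|>2\tau_n$ for all $j\in S$, then $\{j:\|\hat h_j\|>\tau_n\}=S$.*
2. *If $p\le n^{4/5}$, at least $cp/\log n-|S|$ features outside $S$ have $\hat\theta_j\ne0$.*

At zero training loss, selection should therefore use the sizes of the effects.

## 5 Asymptotic Analysis of Interpolating SNAM

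We now compare the model as a whole with its components.

### 5.1 Inconsistency

Let $\hat h(x)=\hat\beta+\sum_j\hat h_j(x_j)$ and $f(x)=\beta_0+\sum_jf_j(x_j)$ on $[0,1]^p$.

**Theorem 5.1.** *If $p\le n/\log n$, then for every truth, $\int(\hat h-f)^2\ge c$ w.h.p. If also $p\ge\sqrt n\log^2n$, then with probability at least $1-C/n$ the set $\{x:|\hat h(x)-f(x)|\ge c\}$ has measure at least $c$.*

The second statement rules out convergence in measure, which is the hypothesis of the identifiability theorem of Xu et al. (2022).

### 5.2 Effect Identifiability

For comparison, let $h_j^{\rm NAM}$ be the effects obtained from (3) with $\sum_j\|\theta_j\|_2^2$ as the objective. This is the RF NAM with vanishing weight decay.

**Theorem 5.2.** *As $n\to\infty$, $\max_j\|\hat h_j-f_j\|\to0$ in probability. In contrast, if $p\ge n$, then $\max_j\|h_j^{\rm NAM}\|_\infty\le Cn/p$ w.h.p.*

## 6 Discussion

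An interpolating SNAM can have minimax optimal effects and inconsistent predictions at the same time. The number of features plays the role of a smoothing parameter: it sets a variance term $1/p$ and an implicit penalty $\lambda_n$.

Our results are theoretical and concern frozen hidden weights, independent uniform features and Gaussian noise. For $n^{4/5}<p<n^{4/5}\log^3n$, the bounds differ by logarithmic factors. We do not determine the prediction error for $p>n/\log n$. Jointly trained sub-networks are a natural next step, but their interpolation cost is no longer convex, and both of our upper bounds use convexity.

## References

- Adamczak, Lecué, Shang, Strzelecka (2026). Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350.
- Agarwal et al. (2021). Neural additive models: interpretable machine learning with neural nets. *NeurIPS*.
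- Bach (2008). Consistency of the group Lasso and multiple kernel learning. *JMLR*.
- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- Buchholz (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*.
- Chinot, Löffler, van de Geer (2022). On the robustness of minimum norm interpolators and regularized empirical risk minimizers. *Ann. Statist.*
- de la Peña, Giné (1999). *Decoupling*. Springer.
- Guédon, Krahmer, Kümmerle, Mendelson, Rauhut (2019). On the geometry of polytopes generated by heavy-tailed random vectors. arXiv:1907.07258.
- Karhadkar, Sietsema, Needell, Montúfar (2026). Harmful overfitting in Sobolev spaces. arXiv:2602.00825.
- Kobak, Lomond, Sanchez (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*.
- Koehler, Zhou, Sutherland, Srebro (2021). Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*.
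- Ledoux, Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Lei, Bickel, El Karoui (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields*.
- Litvak, Pajor, Rudelson, Tomczak-Jaegermann (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*
- Mallinar et al. (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*.
- Rakhlin, Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- Stone (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
- Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*.
- Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Tropp (2025). Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578.
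- Wang, Donhauser, Yang (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*.
- Xu, Bu, Chaudhari, Barnett (2022). Sparse neural additive model: interpretable deep learning with feature selection via group sparsity. arXiv:2202.12482.

## A Proofs of Main Results

We minimize (3) over all sub-networks but one. This turns the remaining ones into a loss function $N$ for that sub-network. The main task is to show that $N$ has curvature. We do so by perturbing a dual solution when $p$ is small (A.3), and by conditioning on the noisy residual when $p$ is large (A.4). All projections are orthogonal.

### A.1 Random ReLU Features

The *knot* of a neuron is $-b/w$. Call it *good* if $w\ge1/2$. An interval $I\subset[-1,1]$ contains the knot with probability $|I|/4$, and contains it as a good knot with probability $3|I|/32$.

Let $\delta_0=C\log n/n$. A sub-network is *regular* if each such interval with $|I|\ge\delta_0$ contains at most $Cm|I|$ knots and at least $cm|I|$ good knots. A column $\mathbf X_j$ is *regular* if each such interval contains at most $Cn|I|$ of its entries. By Chernoff's bound on a grid of mesh $\delta_0/4$, all sub-networks and columns are regular w.h.p.

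Call an integer $K$ *admissible* if $1\le K\le1/(5\delta_0)$. Every resolution used below is admissible. Divide $[0,1]$ into $K$ equal cells, and let $\mathcal V_K$ be the $K$-dimensional space of centered continuous functions that are linear on each cell. For one sub-network, abbreviate $h_u=h_j(\cdot,u)$ and define the Hilbert norm
$$|u|_K^2=\|h_u\|^2+K^{-4}\|u\|_2^2.$$

**Lemma A.1.** *For a regular sub-network and admissible $K$, the following hold.*

*(a) There is a linear map $u\mapsto\tilde h_u\in\mathcal V_K$ with $\|h_u-\tilde h_u\|\le CK^{-2}\|u\|_2$ and $\|h_u-\tilde h_u\|_\infty\le CK^{-3/2}\|u\|_2$. Also $\|h_u\|_\infty\le C\sqrt K|u|_K$.*

*(b) If $\mathbf X_j$ is regular, then $\|(h_u-\tilde h_u)(\mathbf X_j)\|_2\le C\sqrt nK^{-2}\|u\|_2$ and $\|G_ju\|_2\le C\sqrt n|u|_K$.*

*(c) We have $x-\frac12=h_u(x)$ for some $\|u\|_2\le C$. For each centered $f\in H^2$ there is $\theta^\circ$ with $\|\theta^\circ\|_2\le C\|f\|_H$ and $\|f-h_{\theta^\circ}\|_\infty\le C\|f\|_H\log n/n$.*

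*(d) Each cell $I$ supports a function $\varphi_I$ with $|\varphi_I|\le1$ and $\int\varphi_I^2\ge1/(360K)$. Its centered version equals $h_{u_I}$, where the vectors $u_I$ have disjoint supports and norms at most $CK^{3/2}$.*

*Proof.* (a), (b). On a cell $I$, a neuron differs from its linear interpolant by at most $1/K$, and only if its knot is in $I$. By Cauchy–Schwarz, the interpolation error of $h_u$ on $I$ is at most
$$CK^{-3/2}\Big(\sum_{q:\,\text{knot in }I}u_q^2\Big)^{1/2}.$$
Square and sum over the cells, under Lebesgue measure or the empirical measure. Centering the interpolant changes it by at most $CK^{-2}\|u\|_2$. This gives the three bounds on $h_u-\tilde h_u$. The other two bounds follow because $\sup_Ig^2\le CK\int_Ig^2$ for $g\in\mathcal V_K$.

(c). Let $\psi_I(x)$ be the average of $(x-\kappa)_+$ over the good knots $\kappa\in I$. Up to an additive constant, it is realized by the neurons with these knots, with coefficient norm at most $C|I|^{-1/2}$. Taking $I=[-1,0)$ gives the first claim.

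For the second, take the largest admissible $K$ and write
$$f(x)=f(0)+f'(0)x+\int_0^1(x-\kappa)_+f''(\kappa)\,d\kappa.$$
Replace $(x-\kappa)_+$ by $\psi_I(x)$ for $\kappa$ in the cell $I$. The error is at most $\|f''\|/K$. The squared coefficient norm of the resulting sum is at most $CK\sum_I(\int_If'')^2\le C\|f''\|^2$. Centering at most doubles the error.

(d). Split $I$ into consecutive fifths $I_1,\dots,I_5$, and let $\kappa_s$ be the mean good knot in $I_s$. Put
$$\varphi_I=\frac{\psi_{I_1}-\psi_{I_3}}{\kappa_3-\kappa_1}-\frac{\psi_{I_3}-\psi_{I_5}}{\kappa_5-\kappa_3}.$$
Each fraction is nondecreasing, equals $0$ to the left of $I$, and equals $1$ to its right. Both denominators lie in $[1/(5K),3/(5K)]$. On the right half of $I_2$ we have $\varphi_I\ge1/6$. The claims follow. ∎

### A.2 The Cost of Interpolating with the Other Features

Fix $j$. In A.2–A.4, the index $l$ ranges over the other features. Let $\mathcal G$ be the $\sigma$-field generated by all hidden weights and the columns $\mathbf X_l$. Define
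$$N(v)=\min\Big\{\sum_l\|\theta_l\|_2:\ v=\beta\mathbf 1+\sum_lG_l\theta_l\Big\}=\max_{\alpha\in\mathcal D}\langle\alpha,v\rangle,$$
where, by duality, $\mathcal D=\{\alpha\perp\mathbf 1:\|G_l^\top\alpha\|_2\le1\text{ for all }l\}$. For a subspace $U$, put
$$N_U(v)=\inf_{w\in U}N(v-w)=\max_{\gamma\in\mathcal D\cap U^\perp}\langle\gamma,v\rangle.$$
These quantities are finite on the event of the next lemma.

**Lemma A.2.** *W.h.p., $\sum_lG_lG_l^\top\succeq cpk^{-3}I_n$. On this event, all $\alpha\in\mathcal D$ satisfy $\|\alpha\|_2\le M:=Ck^{3/2}$, so $N$ is an $M$-Lipschitz seminorm.*

*Proof.* We use Theorem 2.3 of Tropp (2025). Let $Y$ be a sum of $p'$ independent copies of a square-integrable $n\times n$ positive semidefinite matrix $W$. Let $Z$ be a symmetric Gaussian matrix with $\mathbb EZ=p'\mathbb EW$ and $\operatorname{Var}\operatorname{tr}(AZ)\ge p'\,\mathbb E(\operatorname{tr}AW)^2$ for all symmetric $A$. Then
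$$\mathbb P\{\lambda_{\min}(Y)\le\mathbb E\lambda_{\min}(Z)-t\}\le2ne^{-t^2/(2\sigma_*^2)},\qquad \sigma_*^2=\max_{\|v\|_2=1}\operatorname{Var}(v^\top Zv).$$

Take $K=\lceil C_1k\rceil$ with $C_1$ large. For a regular sub-network, let $\phi(x)=(h_{u_I}(x))_I\in\mathbb R^K$ be given by Lemma A.1(d). Otherwise let $\phi=0$. The matrices $W_l=(\langle\phi(X_{il}),\phi(X_{i'l})\rangle)_{i,i'}$ are independent and identically distributed, and $W_l\preceq CK^3G_lG_l^\top$.

Given regular hidden weights, $\phi(X_{il})$ is centered and has norm at most $2$. Its covariance $\Sigma$ satisfies $\Sigma\preceq I_K/K$ and $\operatorname{tr}\Sigma\ge1/360-1/K$. Hence $\mathbb EW_l=\omega I_n$ with $\omega\ge c$.

Given the weights, the diagonal entries of $W_l$ are bounded, independent and identically distributed. The entries above the diagonal are centered and uncorrelated, with variance $\|\Sigma\|_F^2\le1/K$. Thus
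$$\mathbb E(\operatorname{tr}AW_l)^2\le C\Big((\operatorname{tr}A)^2+\sum_iA_{ii}^2+K^{-1}\|A\|_F^2\Big).$$
We may therefore take
$$Z=(p-1)\omega I_n+C\sqrt p\,\big(g_0I_n+\operatorname{diag}(g_1,\dots,g_n)+K^{-1/2}\Gamma\big),$$
with independent standard Gaussians $g_i$ and an independent GOE matrix $\Gamma$. Then $\sigma_*^2\le Cp$, and for $C_1$ large,
$$\mathbb E\lambda_{\min}(Z)\ge(p-1)\omega-C\sqrt{p\log n}-C\sqrt{pn/K}\ge p\omega/2.$$
Taking $t=p\omega/4$ proves the first claim. The second follows from $\sum_l\|G_l^\top\alpha\|_2^2\le p$. ∎

From now on we work on this event, with all sub-networks and all columns $\mathbf X_l$ regular. The next lemma uses the weighted-kernel form of the Group LASSO norm (see Bach, 2008), with the weights rounded to a small set.

**Lemma A.3.** *Let $p\le n/1600$, let $1\le L\le p$ be an integer, and put $J=\lceil p/L\rceil$. Let $U\ni\mathbf 1$ be a subspace of dimension at most $p+1$. There is a family $\mathcal Q$ of at most $4^J$ projections of corank at most $n/100$, determined by $U$ and $\mathcal G$, such that*
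$$N_U(v)\ge cL^{-1/2}k^{3/2}\min_{Q\in\mathcal Q}\|Qv\|_2\quad\text{for all }v.$$

*Proof.* Take $K=\lfloor k/800\rfloor$. Let $P$ project onto the orthogonal complement of $U$ and of all vectors $g(\mathbf X_l)$ with $g\in\mathcal V_K$. Its corank is at most $n/200$, and Lemma A.1(a) gives $\|PG_l\|_F^2\le Cnk^{-3}$.

For weights $\eta_l\ge0$ with sum at most $2L$, the matrix $\sum_l\eta_lPG_lG_l^\top P$ has trace at most $CLnk^{-3}$. Remove its top $\lfloor n/200\rfloor$ eigenvectors from the range of $P$, and call the resulting projection $Q_\eta$. The remaining eigenvalues are at most $CLk^{-3}$, so
$$\Big\|Q_\eta\sum_lG_l\theta_l\Big\|_2^2\le CLk^{-3}\sum_l\frac{\|\theta_l\|_2^2}{\eta_l}, \tag{5}$$
with the convention $0/0=0$.

Split the features into $J$ blocks of size at most $L$. Allow the weights that equal $n_b/J$ throughout block $b$, where the $n_b$ are positive integers with sum at most $2J$. There are $\binom{2J}J\le4^J$ choices, and each has $\sum_l\eta_l\le2L$.

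Suppose $v-\sum_lG_l\theta_l\in U$, and let $R=\sum_l\|\theta_l\|_2$. If $R=0$, then $Qv=0$ for every $Q\in\mathcal Q$. Otherwise choose $n_b=1+\lfloor JR^{-1}\sum_{l\in b}\|\theta_l\|_2\rfloor$. Then $\eta_l\ge\|\theta_l\|_2/R$, and (5) gives $\|Q_\eta v\|_2^2\le CLk^{-3}R^2$. ∎

**Lemma A.4.** *W.h.p., $\nu:=\mathbb E[N(\boldsymbol\epsilon)\mid\mathcal G]\asymp1/\lambda_n$.*

*Proof.* *Upper bound.* If $p\le Cn$, use $\nu\le M\sqrt n$. For $p\ge Cn$, we use the theorem of Litvak et al. (2005), as stated in Guédon et al. (2019, Theorem 1.2). With probability at least $1-2e^{-c\sqrt{pn}}$, the absolute convex hull of the vectors $\mathbf X_l-\frac12\mathbf 1$ contains $c(B_\infty^n\cap\sqrt{\log(p/n)}B_2^n)$, where $B_\infty^n$ and $B_2^n$ are the unit balls. Each of these vectors has $N\le C$ by Lemma A.1(c). Hence
$$N(v)\le C\max\{\|v\|_\infty,\ \|v\|_2/\sqrt{\log(p/n)}\},$$
and we take expectations at $v=\boldsymbol\epsilon$.

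*Lower bound.* A fixed projection of corank at most $n/100$ satisfies $\|Q\boldsymbol\epsilon\|_2\ge\sqrt n/2$ with probability at least $1-e^{-n/10}$. If $p\le n/1600$, apply Lemma A.3 with $L=1$ and $U=\operatorname{span}(\mathbf 1)$, and take a union bound.

If $p>n/1600$, then $k\asymp1$. Since $\|G_l\|_F^2\le4n$, the construction leading to (5) works with $L=1$ and $P$ the projection onto $\mathbf 1^\perp$. Let $s=\lfloor\delta n/\log(2+p/n)\rfloor$ with $\delta$ a small constant. There are at most $\binom{p+s}s\le e^{n/20}$ probability vectors $\eta$ with entries in $s^{-1}\mathbb Z$. With probability at least $1/2$, all of them satisfy $\|Q_\eta\boldsymbol\epsilon\|_2\ge\sqrt n/2$.

We now use Maurey's sampling argument. Take a representation of $\boldsymbol\epsilon$ of cost $R=N(\boldsymbol\epsilon)$. Draw $s$ independent copies of the vector that equals $RG_l\theta_l/\|\theta_l\|_2$ with probability $\|\theta_l\|_2/R$. Some realization of their average is within $2R\sqrt{n/s}$ of $\sum_lG_l\theta_l$. Applying (5) to this average, with $\eta$ the sampling frequencies, gives $\sqrt n/2\le CR+2R\sqrt{n/s}$. Thus $R\ge c\sqrt s$. ∎

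**Reduction to one sub-network.** Approximate every true effect using Lemma A.1(c), with coefficients $\theta_1^\circ,\dots,\theta_p^\circ$. Put $\zeta=\sum_{l}G_l\theta_l^\circ$ and $\xi=\zeta+\boldsymbol\epsilon$. Then
$$\mathbf y=\beta_0\mathbf 1+G_j\theta_j^\circ+\xi+\Delta,\qquad N(\zeta)+\|\theta_j^\circ\|_2\le C,\qquad \|\Delta\|_2\le C\frac{\log n}{\sqrt n}.$$
The vector $\hat u=\theta_j^\circ-\hat\theta_j$ minimizes the convex function
$$\mathcal L(u)=N(\xi+G_ju+\Delta)+\|\theta_j^\circ-u\|_2. \tag{6}$$
Both $N$ and $\xi$ are independent of $\mathbf X_j$. Since $\|f_j-\hat h_j-h_{\hat u}\|_\infty\le C\log n/n$, it suffices to bound $h_{\hat u}$.

### A.3 Proof of Theorem 4.3

Let $\alpha$ be the element of $\mathcal D$ of least norm with $\langle\alpha,\xi\rangle=N(\xi)$. Let $U$ be spanned by $\mathbf 1$, $\xi$ and the $p-1$ vectors $G_lG_l^\top\alpha$.

**Lemma A.5.** *For every $v$,*
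$$N(\xi+v)\ge\sqrt{N(\xi)^2+N_U(v)^2}-|\langle\alpha,v\rangle|.$$

*Proof.* Let $\gamma\in\mathcal D\cap U^\perp$ attain $N_U(v)$. For each $l$, the vectors $G_l^\top\alpha$ and $G_l^\top\gamma$ are orthogonal. Hence $s_1\alpha+s_2\gamma\in\mathcal D$ whenever $s_1^2+s_2^2=1$. Since $\gamma\perp\xi$,
$$N(\xi+v)\ge s_1N(\xi)+s_2N_U(v)-|\langle\alpha,v\rangle|.$$
Maximize over $(s_1,s_2)$. ∎

**Lemma A.6.** *Let $1\le d\le n/\log^{5/2}n$, and let $\Phi\in\mathbb R^{n\times d}$ contain the values at $\mathbf X_j$ of an orthonormal basis of $\mathcal V_d$. Then $\Phi^\top\Phi\succeq\frac n2I_d$ w.h.p. There is an absolute constant $c_2>0$ such that each fixed projection $\bar Q$ of rank at most $n/100$ satisfies*
$$\mathbb P\{\|\bar Q\Phi\|_2>\sqrt n/2\}\le4e^{-c_2n/d}.$$

*Proof.* The rows $\phi_i$ of $\Phi$ are independent, centered and isotropic, with $\|\phi_i\|_2^2\le Cd$. The matrix Chernoff inequalities (Tropp, 2015, Theorem 5.1.1) give the first claim, as well as $\mathbb E\|\Phi\|_2^2\le Cn$ and
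$$\mathbb E\Big\|\sum_i\bar Q_{ii}\phi_i\phi_i^\top\Big\|_2\le(e-1)\frac n{100}+Cd\log n.$$

Let $Q_0$ be the off-diagonal part of $\bar Q$, so $\|Q_0\|_2\le1$. By decoupling (de la Peña and Giné, 1999, Theorem 3.1.1),
$$\mathbb E\|\Phi^\top Q_0\Phi\|_2\le C\,\mathbb E\|\Phi^\top Z\|_2,$$
where $Z=Q_0\Phi'$ and $\Phi'$ is an independent copy of $\Phi$. Given $Z$, the matrix $\Phi^\top Z$ is a sum of independent centered matrices. Their norms are at most $C\sqrt d\|Z\|_2$, and the variance parameter is at most $d\|Z\|_2^2$. Matrix Bernstein (Tropp, 2015, Theorem 6.1.1) yields $\mathbb E\|\Phi^\top Z\|_2\le C\sqrt{nd}\log n=o(n)$.

Hence $\mathbb E\|\bar Q\Phi\|_2^2\le n/50$, and $\|\bar Q\Phi\|_2$ has median at most $\sqrt n/5$. By Talagrand's (1995) convex distance inequality, a convex 1-Lipschitz function of independent vectors with supports of diameter at most $D$ exceeds its median by $t$ with probability at most $4e^{-t^2/(4D^2)}$. Apply this with $D=C\sqrt d$ and $t=0.3\sqrt n$. ∎

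*Proof of Theorem 4.3.* Condition on $\mathcal G$ and $\boldsymbol\epsilon$. W.h.p. $\|\boldsymbol\epsilon\|_2\le2\sqrt n$, so $\lambda_nN(\xi)\le C$. Set
$$L=\lceil C_3t^{1/3}\rceil,\qquad J=\lceil p/L\rceil,\qquad d=\lfloor c_2n/(3J)\rfloor\asymp Lk.$$
The constant $C_3$ is chosen below, and the constants appearing before that choice do not depend on it. We have $J\ge\frac12C_3^{-1}(a+1)^{-1/3}\log^{8/3}n$, so Lemma A.6 applies.

Apply that lemma to $I_n-Q$ for each $Q$ in the family of Lemma A.3. The union bound costs $4^J\cdot4e^{-3J}\le4e^{-J}$. Thus w.h.p. $\|Qg(\mathbf X_j)\|_2\ge\frac12\sqrt n\|g\|$ for all $Q\in\mathcal Q$ and $g\in\mathcal V_d$. By Lemmas A.1(a,b) and A.3,
$$\lambda_nN_U(G_j\hat u)\ge cz,\qquad z:=L^{-1/2}\big(\|h_{\hat u}\|-Cd^{-2}\|\hat u\|_2\big)_+. \tag{7}$$

Next, $\sup_{|u|_d\le1}\langle\alpha,G_ju\rangle$ is the Hilbert norm of a sum of independent centered vectors. By Lemma A.1(a), their norms are at most $C\sqrt d|\alpha_i|$. The bounded differences inequality bounds this supremum by $CM\sqrt{dt}$ with probability at least $1-e^{-t}$. Since $|\hat u|_d\le\sqrt Lz+Cd^{-2}\|\hat u\|_2$, we get
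$$\lambda_n|\langle\alpha,G_j\hat u\rangle|\le CL\sqrt{t/p}\;z+C\sqrt t\,L^{-3/2}\lambda_n\|\hat u\|_2. \tag{8}$$
Choose $C_3$ so that the last term is at most $\frac12\lambda_n\|\hat u\|_2$.

The inequality $\mathcal L(\hat u)\le\mathcal L(0)$ gives
$$\lambda_n\big[N(\xi+G_j\hat u)-N(\xi)+\|\hat u\|_2\big]\le2\lambda_n\big(\|\theta_j^\circ\|_2+M\|\Delta\|_2\big)\le C/p,$$
where we used $p\le n^{4/5}$. Inserting Lemma A.5, (7) and (8), we obtain
$$c\min\{z^2,z\}+\tfrac12\lambda_n\|\hat u\|_2\le CL\sqrt{t/p}\;z+C/p.$$
Since $L\sqrt{t/p}\to0$, this forces $z\le1$. It then gives $z\le CL\sqrt{t/p}$ and $\lambda_n\|\hat u\|_2\le CL^2t/p$. Finally $d^2\lambda_n\asymp L^2/\sqrt p$, so
$$\|h_{\hat u}\|\le|\hat u|_d\le\sqrt Lz+Cd^{-2}\|\hat u\|_2\le Ct/\sqrt p. \tag{9}$$
∎

### A.4 Proof of Theorem 4.4

The preceding argument needs $\dim U$ to be well below $n$. We replace it by a two-sided expansion of $N$. Integrating a gradient along a path is borrowed from the Maurey–Pisier proof of Gaussian concentration. Here we condition on the current point of the path, and the homogeneity of $N$ identifies the drift.

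Condition on $\mathcal G$. For $0<r\le1$ and admissible $d$, let
$$\mathcal E=\{h_u:\|h_u\|\le r,\ \|u\|_2\le rd^2\}.$$
This set is convex. By Lemma A.1(a), its members are bounded by $\rho:=Cr\sqrt d$.

**Lemma A.7.** *Suppose $n^{-1/2}\le\rho\le n^{-1/6}$, and define*
$$D(e)=N(\xi+e(\mathbf X_j))-N(\xi)-\tfrac\nu2\|e\|^2.$$
*Then w.h.p.*
$$\sup_{e\in\mathcal E}|D(e)|\le CM\rho\big(\log^{3/2}n+\sqrt n\,r^2\log^2n\big).$$

*Proof.* Let $T=C\sqrt{\log n}$. By Gaussian concentration, the event
$$\Omega=\{\|\boldsymbol\epsilon\|_\infty\le T-1,\ |N(\boldsymbol\epsilon)-\nu|\le MT\}$$
holds w.h.p.

*Increments.* Fix $e_0,e_1\in\mathcal E$. Put $g=e_1-e_0$, $e_s=e_0+sg$ and $v_s=\boldsymbol\epsilon+e_s(\mathbf X_j)$. Let $\alpha_s\in\mathcal D$ be the subgradient of $N$ at $\zeta+v_s$ of least norm, and let $\mu_s=\mathbb E[g(\mathbf X_j)\mid v_s]$. Then
$$N(\zeta+v_1)-N(\zeta+v_0)=\int_0^1\langle\alpha_s,\mu_s\rangle\,ds+Y(e_0,e_1),$$
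where
$$Y(e_0,e_1)=\int_0^1\langle\alpha_s,g(\mathbf X_j)-\mu_s\rangle\,ds.$$
Given $v_s$, the vector $\alpha_s$ is fixed and the entries of $\mathbf X_j$ are independent. Jensen's inequality in $s$, followed by Hoeffding's lemma given $v_s$, yields
$$\mathbb E\exp\big(tY(e_0,e_1)\big)\le\exp\big(t^2M^2\|g\|_\infty^2/2\big)\qquad(t\in\mathbb R). \tag{10}$$

The conditional density of $X_{ij}$ given $v_s$ is proportional to $\exp(v_{s,i}e_s-e_s^2/2)$. On $\Omega$ this equals $1+v_{s,i}e_s+O(T^2e_s^2)$. Both $g$ and $e_s$ are centered, and $\int|g|e_s^2\le2\rho r^2$. Therefore
$$\mu_{s,i}=v_{s,i}\int ge_s+O(T^2\rho r^2).$$
By homogeneity, $\langle\alpha_s,\zeta+v_s\rangle=N(\zeta+v_s)$. On $\Omega$ this gives
$$\langle\alpha_s,v_s\rangle=N(\boldsymbol\epsilon)+O\big(N(\zeta)+M\sqrt n\rho\big)=\nu+O(M\sqrt n\,T\rho).$$
Also $\|\alpha_s\|_1\le M\sqrt n$ and $\int_0^1(\int ge_s)\,ds=\frac12(\|e_1\|^2-\|e_0\|^2)$. Hence, on $\Omega$ and for all pairs simultaneously,
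$$D(e_1)-D(e_0)=Y(e_0,e_1)+O(M\sqrt n\,\rho r^2\log n). \tag{11}$$

*Entropy.* Let $\gamma$ be a standard Gaussian vector for the Hilbert norm $|\cdot|_d$. The process $h_\gamma(x)$ has variance at most $Cd$ by Lemma A.1(a). Its increments have standard deviation at most $d^2|x-x'|$, because $h_u$ is $\|u\|_2$-Lipschitz. Dudley's bound gives $\mathbb E\|h_\gamma\|_\infty\le C\sqrt{d\log n}$.

The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) bounds the logarithm of the $\delta$-covering number of $\{h_u:|u|_d\le1\}$ in sup norm by $C\delta^{-2}(\mathbb E\|h_\gamma\|_\infty)^2$. Since $\mathcal E\subset\{h_u:|u|_d\le2r\}$, there are $2^{-q}\rho$-nets $\mathcal E_q\subset\mathcal E$ with $\mathcal E_0=\{0\}$ and $\log|\mathcal E_q|\le C4^q\log n$.

*Chaining.* Let $q_*=\lceil\log_2n\rceil$. For $1\le q\le q_*$, consider all pairs in $\mathcal E_{q-1}\times\mathcal E_q$ at sup distance at most $3\cdot2^{-q}\rho$. By (10) and a union bound, w.h.p. each such pair has $|Y|\le CM\rho\sqrt{\log n}$.

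Sum (11) along the nearest net points of any $e\in\mathcal E$, starting from $D(0)=0$. The last point is within $\rho/n$ of $e$. Replacing it by $e$ changes $D$ by at most $(M\sqrt n+\nu r)\rho/n\le CM\rho$. ∎

*Proof of Theorem 4.4.* Put $\lambda_*=1/\nu$, so $\lambda_*\asymp\lambda_n$ by Lemma A.4. For a constant $A\ge\max\{1,8\|\theta_j^\circ\|_2\}$, set
$$r^2=A\lambda_*+p^{-1}\log^6n,\qquad d=\lceil\sqrt{r/\lambda_*}\rceil,\qquad \mathcal U=\{u:\|h_u\|\le r,\ \lambda_*\|u\|_2\le r^2\}.$$
Then $h_u\in\mathcal E$ for $u\in\mathcal U$. Since $p\ge n^{4/5}$, we have
$$1/p\le C\lambda_*,\qquad cn^{-4/5}\le\lambda_*\le C\sqrt{\log n/n}.$$
It follows that $d\le n^{1/4}$ and $n^{-1/2}\le\rho\le C\lambda_*^{3/8}\log^4n\le n^{-1/6}$. Using $\lambda_*M\sqrt n\le C\sqrt{\log n}$, Lemma A.7 gives
$$\frac{\lambda_*}{r^2}\sup_{\mathcal E}|D|\le\frac{C\log^2n}{(n\lambda_*^{1/2}r^{3/2})^{1/2}}+C\rho\log^{5/2}n.$$

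The right side tends to zero, because $n\lambda_*^{1/2}r^{3/2}\ge c\log^{9/2}n$. For $p\le n$, this bound follows from $n\lambda_*^{1/2}\asymp p^{3/4}$ and $r^2\ge p^{-1}\log^6n$. For $p>n$, it follows from $r^2\ge\lambda_*$ and $n\lambda_*^{5/4}\ge cn^{3/8}$.

Moreover, $\lambda_*M\|\Delta\|_2=o(r^2)$ and $\|f_j-h_{\theta_j^\circ}\|=o(r)$. Hence, uniformly on $\mathcal U$,
$$\lambda_*\mathcal L(u)=\lambda_*N(\xi)+\Psi(\theta_j^\circ-u)+o(r^2). \tag{12}$$
On the boundary of $\mathcal U$,
$$\Psi(\theta_j^\circ-u)-\Psi(\theta_j^\circ)\ge\tfrac12\|h_u\|^2+\lambda_*\|u\|_2-2\lambda_*\|\theta_j^\circ\|_2-o(r^2)\ge\tfrac14r^2-o(r^2).$$
By convexity and (12), all minimizers of $\mathcal L$ and of $u\mapsto\Psi(\theta_j^\circ-u)$ lie in $\mathcal U$. Thus
$$\|h_{\hat u}\|\le r,\qquad \|h_{\hat u}\|_\infty\le\rho, \tag{13}$$
and (12) gives $\Psi(\hat\theta_j)\le\min\Psi+o(r^2)$. When $p\ge n^{4/5}\log^3n$ we have $r^2\asymp\lambda_n$, which proves (4). ∎

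### A.5 Proofs of Theorem 4.5 and Corollary 4.6

*Proof of Theorem 4.5(i).* Put $u_j=\hat\theta_j-\theta_j^\circ$ for every $j$. One way to interpolate $\mathbf y$ is to add to $\theta^\circ$ an interpolant of $\boldsymbol\epsilon+\Delta$. By Lemma A.2 and the minimality of $\hat\theta$, w.h.p.
$$\sum_j\|u_j\|_2\le Ck^{3/2}\sqrt n.$$
Let $\bar{\boldsymbol\epsilon}$ be the projection of $\boldsymbol\epsilon$ onto $\mathbf 1^\perp$. The interpolation constraint gives, w.h.p.,
$$\sum_j\langle\bar{\boldsymbol\epsilon},G_ju_j\rangle=\langle\bar{\boldsymbol\epsilon},\boldsymbol\epsilon+\Delta\rangle\ge n/2.$$

Let $K=\lceil Lk\rceil\ge\log n$, where $L\ge1$ is a constant to be chosen. Condition on the inputs and hidden weights. By Lemma A.1(a,b), $\sup_{|u|_K\le1}\langle\bar{\boldsymbol\epsilon},G_ju\rangle$ has second moment at most $CnK$ and is $C\sqrt n$-Lipschitz in $\boldsymbol\epsilon$. W.h.p. it is therefore at most $C\sqrt{nK}$ for all $j$. Consequently
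$$\frac n2\le C\sqrt{nK}\sum_j\|h_j(\cdot,u_j)\|+CL^{-3/2}n,$$
with $C$ independent of $L$. For $L$ large, this gives $\sum_j\|h_j(\cdot,u_j)\|\ge c\sqrt p$. The errors $\|f_j-h_j(\cdot,\theta_j^\circ)\|$ sum to $O(\log n/n)$, so the claim follows. ∎

*Proof of Theorem 4.5(ii).* Let $K=\lceil(\delta\lambda_n)^{-1/4}\rceil$ for a small constant $\delta$, and take
$$f_1(x)=\sqrt2\,B(2\pi K)^{-2}\cos(2\pi Kx).$$
Then $\|f_1\|_H=B$ and $\|f_1\|^2\asymp K^{-4}\asymp\delta\lambda_n$. Comparing with $\theta=0$ in (4) gives $\|\hat\theta_1\|_2\le C\delta$. On each cell, $f_1$ is orthogonal to all affine functions, so $f_1\perp\mathcal V_K$. By Lemma A.1(a),
$$\|\hat h_1-f_1\|\ge\|f_1\|-C\delta K^{-2}\ge\tfrac12\|f_1\|$$
for $\delta$ small enough. ∎

*Proof of Corollary 4.6.* Apply Theorem 4.3 with $t=(a+1)\log n$, or Theorem 4.4, and take a union bound over $j$. This gives the uniform bound and the first claim.

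For the second, Theorem 4.5(i) gives $\sum_j\|\hat h_j-f_j\|\ge c\sqrt p$. Each term is at most $C\log n/\sqrt p$, so at least $cp/\log n$ terms are nonzero. A term can be nonzero only if $j\in S$ or $\hat\theta_j\ne0$. ∎

### A.6 Proofs in Section 5

*Proof of Theorem 5.1.* By independence, centering, Cauchy–Schwarz and Theorem 4.5(i),
$$V:=\int(\hat h-f)^2=(\hat\beta-\beta_0)^2+\sum_j\|\hat h_j-f_j\|^2\ge c.$$

Suppose also that $p\ge\sqrt n\log^2n$. Then $\max_j\|\hat h_j-f_j\|_\infty\le C$ with probability at least $1-C/n$. For $p\le n^{4/5}$ this follows from (9) with $t=(a+1)\log n$ and Lemma A.1(a). For larger $p$ it follows from (13).

Expanding the fourth moment of a sum of independent variables now gives $\int(\hat h-f)^4\le C(V^2+V)\le CV^2$. By the Paley–Zygmund inequality, $\{(\hat h-f)^2\ge V/2\}$ has measure at least $c$. ∎

*Proof of Theorem 5.2.* The first claim follows from Corollary 4.6, since $\tau_n\to0$.

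For the second, the Lagrange conditions give $\theta_j=G_j^\top\alpha$, where $\alpha\perp\mathbf 1$ and $\beta\mathbf 1+\sum_jG_jG_j^\top\alpha=\mathbf y$. By Lemma A.2 with $k=1$, w.h.p.
$$cp\|\alpha\|_2^2\le\langle\alpha,\mathbf y-\beta_0\mathbf 1\rangle\le C\sqrt n\|\alpha\|_2.$$
Since $\|G_j\|_2\le2\sqrt n$, we conclude that $\|h_j^{\rm NAM}\|_\infty\le2\|\theta_j\|_2\le Cn/p$ for all $j$. ∎
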